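# The Exact Random Coding Bound in the Sum-Rank Metric and Where It Exceeds the Gilbert–Varshamov Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sum-rank metric codes with a growing number of blocks of fixed size $m\times\eta$ over $\mathbb F_q$, where $m\ge\eta\ge2$. We determine the largest rate reached by random coding with expurgation, optimized over all distributions on any fixed number of blocks. It is attained by linear subcodes of products of maximum rank distance (MRD) codes. It exceeds the asymptotic Gilbert–Varshamov bound exactly when the distance per block lies in a nonempty interval $(\rho_0,\eta(1-q^{-m}))$, and for square blocks $m/2-2\le\rho_0<(m+1)/2$. For square blocks over every finite field, the Gilbert–Varshamov bound is therefore loose by an exponential factor on roughly the upper half of the range of distances. The main step is to show that products of MRD codes minimize the energy associated with the Boltzmann distribution.

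## 1 Introduction

The sum-rank metric measures a tuple of matrices by adding their ranks. It models errors in multishot network coding [20], and it is coordinate-additive, like the Hamming and Lee metrics. A basic problem for such a metric is to find the best rate at a given minimum distance when the number $\ell$ of coordinates grows.

The standard lower bound is the Gilbert–Varshamov (GV) bound, which divides the size of the space by the size of a ball [3, 4]. By the work of Loeliger [2] and of Beeloo-Sauerbier Couvée, Jerkovits and Bariffi [1], the exponential growth of balls and spheres is given by the entropy of a Boltzmann distribution. Better estimates of sphere sizes therefore cannot improve the exponent of the GV bound. What remains is to decide whether this exponent is the true limit.

Several partial answers are known for the sum-rank metric. Berardini and Caruso [5] exceed the GV bound on a range of distances with algebraic geometry codes when $q\ge 11^2$ is a square. Beelen, Berardini, Gruica and Montanucci [6] enlarge the range of fields and distances. Lao, Chen, Ling and Chen [7] use concatenation to exceed the closed-form estimate of the GV bound from [4] for certain small parameters, including $q=2$. Abiad, Reijnders and Tait [8] gain a logarithmic factor in regimes close to the Hamming metric or the rank metric.

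The GV bound is the rate of uniformly random codewords. In the Hamming metric no other distribution does better, even if it is defined on several coordinates at once [10, 11]. In this paper we solve the same optimization problem for the sum-rank metric, where the answer is different. Fix $q$ and $m\ge\eta\ge2$, and let the minimum distance exceed $\rho\ell$.

- The optimal random coding rate is obtained by restricting every block to an MRD code of a suitable dimension. It is attained by $\mathbb F_{q^m}$-linear codes for every $\ell$ (Theorem 7).
- This rate exceeds the GV rate if and only if $\rho_0<\rho<\eta(1-q^{-m})$. The threshold $\rho_0$ lies below $\min\{(m+1)/2,\eta\}$ and within $5/2$ of it (Theorem 11). For square blocks the relative threshold $\rho_0/m$ thus tends to $1/2$ as $m$ grows, uniformly in $q$.
- Both results follow from an exact inequality: products of MRD codes have the least Boltzmann energy among all distributions (Theorem 6). It also gives the optimal probability of undetected error under Boltzmann noise, among all codes, on a range of rates (Corollary 12).

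MRD codes have long served as inner codes [20, 7]. Using them to beat the GV bound near and beyond the average weight, where the GV rate vanishes, is easy. The new points are that the gain extends down to $\rho_0$ and that no ensemble of the above kind improves on it. Our proof combines the tensorization argument of Lovász [13], used for expurgated exponents in [14, 12], with the interpolation method for energy minimization [15, 16].

Section 2 fixes notation. Section 3 treats random coding in an arbitrary coordinate-additive metric. Section 4 proves the results for the sum-rank metric. Section 5 compares the bounds, and Section 6 concludes.

## 2 Preliminaries

Throughout, $q$ is a prime power and $\log$ is taken to base $q$.

### 2.1 Coordinate-Additive Metrics

An **alphabet** is a nontrivial finite abelian group $\mathcal A$ with a weight $\operatorname{wt}:\mathcal A\to\mathbb N$ that is even, subadditive and zero only at $0$. On $\mathcal A^\ell$ we put $\operatorname{wt}(x)=\sum_i\operatorname{wt}(x_i)$ and $d(x,y)=\operatorname{wt}(x-y)$. The **rate** of a code $\mathcal C\subseteq\mathcal A^\ell$ is $\frac1\ell\log|\mathcal C|$. We write $\overline f$ for the average of a function $f$ on $\mathcal A$, and $\overline w$ for the average weight.

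For the **sum-rank metric**, $\mathcal A=\mathbb F_q^{m\times\eta}$ and the weight is the rank. Since transposition is an isometry, we assume $m\ge\eta$. Reading columns as field elements identifies $\mathcal A$ with $\mathbb F_{q^m}^{\eta}$, and multiplication by $\mathbb F_{q^m}^*$ preserves the rank.

### 2.2 Sizes of Balls and the GV Bound

For $\beta\ge0$ the **Boltzmann distribution** is
$$P_\beta(a)=q^{-\beta\operatorname{wt}(a)}/\mathcal Z(\beta),\qquad \mathcal Z(\beta)=\sum_{a\in\mathcal A} q^{-\beta\operatorname{wt}(a)}.$$
Its mean weight $\rho(\beta)$ decreases strictly from $\overline w$ towards $0$. For $\rho=\rho(\beta)$ its entropy is $H_\rho=\min_{\beta'\ge 0}(\log\mathcal Z(\beta')+\beta'\rho)$, and a ball of radius $\rho\ell$ has $q^{\ell H_\rho+o(\ell)}$ elements [1, 2].

Put $E_{\mathcal A}(\beta)=\log|\mathcal A|-\log\mathcal Z(\beta)$, so that $E_{\mathcal A}'(\beta)=\rho(\beta)$. The **GV rate** is
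$$R_{\rm GV}(\rho)=\sup_{\beta\ge0}\big(E_{\mathcal A}(\beta)-\beta\rho\big).\tag{1}$$
For $0<\rho<\overline w$ it equals $\log|\mathcal A|-H_\rho>0$, and the supremum is attained where $\rho(\beta)=\rho$. For $\rho\ge\overline w$ it is zero. These facts also apply when a nontrivial subgroup of $\mathcal A$ is taken as the alphabet.

### 2.3 Positive Definite Functions

Expand a real function on a finite abelian group in characters, $f=\sum_\chi\hat f(\chi)\chi$. The coefficient of the trivial character is $\overline f$. We call $f$ **positive definite** if all $\hat f(\chi)\ge0$. This property is preserved by nonnegative combinations, products and limits. The indicator of a subgroup is positive definite, and its coefficients are positive exactly at the characters that are trivial on the subgroup. Every distribution $Q$ satisfies
$$\sum_{x,y}Q(x)Q(y)f(x-y)=\sum_\chi\hat f(\chi)\Big|\sum_xQ(x)\chi(x)\Big|^2.\tag{2}$$

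## 3 Random Coding in Coordinate-Additive Metrics

This section adapts known arguments on expurgated exponents [9, 10, 21] to coordinate-additive metrics.

**Definition 1.** The **energy** of a distribution $Q$ on $\mathcal A^N$ is
$$\mathcal E_\beta(Q)=\sum_{x,y}Q(x)Q(y)\,q^{-\beta d(x,y)}.$$
For $\beta\ge0$ and $\rho>0$ we set
$$E(\beta)=\sup_{N\ge1}\sup_Q\Big(-\frac1N\log\mathcal E_\beta(Q)\Big),\qquad R_{\rm rc}(\rho)=\sup_{\beta\ge0}\big(E(\beta)-\beta\rho\big).$$
We call $R_{\rm rc}$ the **random coding rate**.

The uniform distribution gives $E\ge E_{\mathcal A}$, so $R_{\rm rc}\ge R_{\rm GV}$. The terms with $x=y$ give $E\le\log|\mathcal A|$. Hence $R_{\rm rc}$ is finite and convex, and therefore continuous.

### 3.1 The Threshold for Expurgation

Fix $N$ and $Q$, and let $\ell=sN$. Draw $\lceil q^{R\ell}\rceil$ independent words, each made of $s$ independent segments with distribution $Q$. A drawn word is **isolated** if all the others are at distance greater than $\rho\ell$ from it. Expurgation keeps the isolated words, which form a code of minimum distance greater than $\rho\ell$. Let $P_s^{\rm iso}$ be the probability that the first word is isolated.

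**Proposition 1.** *If $0<R<R_{\rm rc}(\rho)$, then $P^{\rm iso}_s\to1$ as $s\to\infty$ for some $N$ and $Q$. If $R>R_{\rm rc}(\rho)$, then $P^{\rm iso}_s\to0$ for all $N$ and $Q$.*

*Proof.* By Markov's inequality, two drawn words are within distance $\rho\ell$ with probability at most $q^{\beta\rho\ell}\mathcal E_\beta(Q)^s$. The union bound gives the first claim.

For the second claim, put
$$\kappa_\beta(x)=\sum_yQ(y)q^{-\beta d(x,y)},\qquad S=\sum_x\frac{Q(x)}{\kappa_\beta(x)},\qquad Q'(x)=\frac{Q(x)}{S\,\kappa_\beta(x)}.$$
The inequality $\frac1{uv}\le\frac12(u^{-2}+v^{-2})$ and symmetry give
$$\mathcal E_\beta(Q')\le S^{-2}\sum_{x,y}\frac{Q(x)Q(y)q^{-\beta d(x,y)}}{\kappa_\beta(x)^2}=S^{-1}.$$
By Jensen's inequality, for $\beta\ge0$,
$$-\sum_xQ(x)\log\kappa_\beta(x)\le\log S\le NE(\beta).\tag{3}$$

Take the segments of the first word from one infinite independent sequence, and condition on this sequence. Almost surely its empirical distribution tends to $Q$. The distance $D_s$ to another drawn word then satisfies
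$$\frac1s\log\mathbb E\big[q^{-\beta D_s}\big]\to\sum_xQ(x)\log\kappa_\beta(x)\qquad\text{for all real }\beta.$$
The limit is finite and differentiable. By the Gärtner–Ellis theorem [19, Theorem 2.3.6], $D_s/s$ therefore satisfies the large deviation principle whose rate function is the corresponding Legendre transform. Its lower bound and (3) give, for $0<\rho'<\rho$,
$$\limsup_{s\to\infty}-\frac1\ell\log\operatorname{Prob}(D_s\le\rho\ell)\le\sup_{\beta\ge0}\Big(-\frac1N\sum_xQ(x)\log\kappa_\beta(x)-\beta\rho'\Big)\le R_{\rm rc}(\rho').$$
By continuity we can choose $\rho'$ with $R_{\rm rc}(\rho')<R$. The conditional probability of isolation is at most $\exp\big(-(q^{R\ell}-1)\operatorname{Prob}(D_s\le\rho\ell)\big)$, which tends to $0$. Dominated convergence finishes the proof. ∎

### 3.2 Upper Bound

The following lemma bounds the energy for all $N$ at once.

**Lemma 2.** *Let $h$ be positive definite on $\mathcal A$ with $0\le h(a)\le q^{-\beta\operatorname{wt}(a)}$ for all $a$. Then $\mathcal E_\beta(Q)\ge\overline h^{\,N}$ for every distribution $Q$ on $\mathcal A^N$.*

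*Proof.* The function $\prod_ih(x_i)$ has Fourier coefficients $\prod_i\hat h(\chi_i)\ge0$. Keeping only the trivial character in (2), we get
$$\mathcal E_\beta(Q)\ \ge\ \sum_{x,y}Q(x)Q(y)\prod_{i=1}^Nh(x_i-y_i)\ \ge\ \overline h^{\,N}.\tag{4}$$
∎

A weight has **negative type** if $\overline w-\operatorname{wt}$ is positive definite. The "if" part of the next statement is essentially due to Jelinek [10].

**Proposition 3.** *We have $R_{\rm rc}(\rho)=R_{\rm GV}(\rho)$ for all $\rho>0$ if and only if the weight has negative type.*

*Proof.* Suppose the weight has negative type. The exponential series shows that $q^{-\beta\operatorname{wt}}=q^{-\beta\overline w}q^{\beta(\overline w-\operatorname{wt})}$ is positive definite. Lemma 2, applied to this function, gives $E=E_{\mathcal A}$.

Otherwise $\widehat{\operatorname{wt}}(\chi)>0$ for some nontrivial $\chi$. By (2), the distribution $Q=(1+\operatorname{Re}\chi)/|\mathcal A|$ has mean distance greater than $\overline w$. This mean is the derivative of $-\log\mathcal E_\beta(Q)$ at $\beta=0$. Hence $R_{\rm rc}(\overline w)>0=R_{\rm GV}(\overline w)$. ∎

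The Hamming weight has negative type. So does the Lee weight on $\mathbb Z/n\mathbb Z$, which equals $|I|-|I\cap(I+a)|$ for an arc $I$ of $\lfloor n/2\rfloor$ elements.

## 4 Random Coding in the Sum-Rank Metric

From now on $\mathcal A=\mathbb F_q^{m\times\eta}$ with $m\ge\eta\ge2$. Let $\nu(a)=\eta-\operatorname{rk}(a)$ be the dimension of $\ker a\subseteq\mathbb F_q^\eta$.

For $1\le k\le\eta$, a **$k$-MRD code** is a set $\mathcal D\subseteq\mathcal A$ of size $q^{mk}$, not necessarily linear, with $\nu(a-b)\le k-1$ for all distinct $a,b\in\mathcal D$. An $\mathbb F_{q^m}$-linear $k$-MRD code $\mathcal G_k$ exists for every $k$ [17, 18], and $\mathcal G_\eta=\mathcal A$. With $d=\eta-k+1$, its rank generating function is [17, 18]
$$W_k(z)=1+\sum_{r=d}^{\eta}{\eta\brack r}_q\sum_{j=0}^{r-d}(-1)^jq^{\binom j2}{r\brack j}_q\big(q^{m(r-d-j+1)}-1\big)z^r.\tag{5}$$
Applying Section 2.2 to the alphabet $\mathcal G_k$, we define
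$$E_k(\beta)=mk-\log W_k(q^{-\beta}),\qquad R_k(\rho)=\sup_{\beta\ge0}\big(E_k(\beta)-\beta\rho\big).$$
Thus $E_\eta=E_{\mathcal A}$ and $R_\eta=R_{\rm GV}$. The uniform distribution on $\mathcal G_k$ has energy $q^{-E_k(\beta)}$.

We first construct a function $h$ for which Lemma 2 is sharp. We then deduce $R_{\rm rc}$ and compare it with $R_{\rm GV}$.

### 4.1 Polynomials in the Size of the Kernel

For $0\le j\le\eta$ put
$$\omega_j(x)=\prod_{i=0}^{j-1}(x-q^i),\qquad g_j(a)=\omega_j\big(q^{\nu(a)}\big).$$
For a subspace $U\subseteq\mathbb F_q^\eta$, let $\mathcal A_U=\{a:U\subseteq\ker a\}$. This is a subgroup of index $q^{m\dim U}$.

**Lemma 4.** *The function $g_j$ is nonnegative and positive definite. If $\chi$ is trivial on $\mathcal A_U$ for some $U$ of dimension $j$, then $\hat g_j(\chi)>0$. If $X,X'$ are independent and uniform on a $k$-MRD code and $j\le k$, then $\mathbb E[g_j(X-X')]=\overline{g_j}$.*

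*Proof.* The value $g_j(a)$ counts the linearly independent $j$-tuples in $\ker a$. So $g_j$ is a positive multiple of the sum of the indicators of all $\mathcal A_U$ with $\dim U=j$. This proves the first two statements.

If $\dim U=k$, a $k$-MRD code maps injectively to $\mathcal A/\mathcal A_U$, and hence bijectively. Every smaller subspace lies in one of dimension $k$. So $X$ is uniform modulo $\mathcal A_U$ whenever $\dim U\le k$. For such $U$ we get $\operatorname{Prob}(X-X'\in\mathcal A_U)=|\mathcal A_U|/|\mathcal A|$, which proves the last statement. ∎

We cover $[0,\infty)$ by the intervals
$$J_k=[k-1,k]\quad(1\le k<\eta),\qquad J_\eta=[\eta-1,\infty).$$

**Lemma 5.** *Let $\beta\in J_k$, and let $p$ be the polynomial of degree at most $k$ that agrees with $x^\beta$ at the $k+1$ nodes $1,q,\dots,q^{k-1},q^\eta$. Then $p=\sum_{j=0}^kb_j\omega_j$ with all $b_j\ge0$, and $p(q^j)\le q^{\beta j}$ for $k\le j<\eta$. If $\beta$ is interior to $J_k$, all these inequalities are strict.*

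*Proof.* In Newton's interpolation formula, $b_j$ is a divided difference of order $j$ of $x^\beta$. By the mean value theorem for divided differences, $b_j=\binom\beta j\xi^{\beta-j}$ for some $\xi\in[1,q^\eta]$. For $j\le k$ this is nonnegative when $\beta\ge k-1$ and positive when $\beta>k-1$.

Now let $k\le j<\eta$. The remainder formula gives, for some $\xi\in[1,q^\eta]$,
$$q^{\beta j}-p(q^j)=(k-\beta)\,\frac{\beta(\beta-1)\cdots(\beta-k+1)}{(k+1)!}\,\xi^{\beta-k-1}\,\omega_k(q^j)\,(q^\eta-q^j).\tag{6}$$
Every factor is nonnegative for $k-1\le\beta\le k$ and positive for $k-1<\beta<k$. ∎

### 4.2 Minimum Energy and the Optimal Rate

**Theorem 6.** *Let $1\le k\le\eta$, $\beta\in J_k$ and $N\ge1$. Every distribution $Q$ on $\mathcal A^N$ satisfies*
$$\mathcal E_\beta(Q)\ \ge\ q^{-NE_k(\beta)}.$$
*Equality holds if $Q$ is uniform on a product of $N$ $k$-MRD codes. If $\beta$ is interior to $J_k$, there are no other cases of equality.*

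*Proof.* With $p$ from Lemma 5, define
$$h(a)=q^{-\beta\eta}p\big(q^{\nu(a)}\big)=q^{-\beta\eta}\sum_{j=0}^kb_jg_j(a).$$
By Lemmas 4 and 5, $h$ is positive definite and $0\le h(a)\le q^{-\beta\operatorname{rk}(a)}$. The upper bound is an equality when $\nu(a)\le k-1$ or $a=0$. In particular it is an equality on all differences of a $k$-MRD code $\mathcal D$. By Lemma 4, the uniform distribution on $\mathcal D$ therefore has energy $\overline h$. Taking $\mathcal D=\mathcal G_k$ gives
$$\overline h=q^{-E_k(\beta)}.\tag{7}$$
Lemma 2 now proves the inequality. Products of $k$-MRD codes attain it because energy is multiplicative over product distributions.

Suppose that $\beta$ is interior to $J_k$ and that $Q$ attains equality. Then both steps in (4) are equalities. Let $\mathcal D_i$ be the projection of the support of $Q$ to block $i$, and fix $U$ of dimension $k$.

Equality in the first step forces $h(a-b)=q^{-\beta\operatorname{rk}(a-b)}$ for all $a,b\in\mathcal D_i$. By the strict inequalities of Lemma 5, distinct $a,b\in\mathcal D_i$ satisfy $\nu(a-b)\le k-1$. Hence $\mathcal D_1\times\dots\times\mathcal D_N$ maps injectively to $(\mathcal A/\mathcal A_U)^N$.

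Since $b_k>0$, we have $\hat h(\chi)>0$ for every $\chi$ that is trivial on $\mathcal A_U$. By (2), equality in the second step forces every nontrivial character of $(\mathcal A/\mathcal A_U)^N$ to have mean zero under $Q$. So the image of $Q$ in this quotient is uniform. The injection is therefore a bijection, each $\mathcal D_i$ has $q^{mk}$ elements, and $Q$ is uniform on their product. ∎

**Theorem 7.** *For every $\rho>0$,*
$$R_{\rm rc}(\rho)=\max_{1\le k\le\eta}R_k(\rho).$$
*For every $\ell\ge1$ there is an $\mathbb F_{q^m}$-linear code in $\mathcal A^\ell$ of rate at least $R_{\rm rc}(\rho)$ whose nonzero words all have sum-rank weight greater than $\rho\ell$.*

*Proof.* We have $E\ge E_k$ everywhere, and $E=E_k$ on $J_k$ by Theorem 6. Thus $E=\max_kE_k$, and the formula follows.

Choose a maximizing $k$, and let $B$ be the set of words of $\mathcal G_k^\ell$ of weight at most $\rho\ell$. For every $\beta\ge0$ we have $|B|\le q^{\beta\rho\ell}W_k(q^{-\beta})^\ell$. Hence $|B|\le q^{\ell(mk-R_k(\rho))}$.

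Let $\mathcal C$ be a maximal $\mathbb F_{q^m}$-subspace of $\mathcal G_k^\ell$ with $\mathcal C\cap B=\{0\}$. If $x\in\mathcal G_k^\ell\setminus\mathcal C$, maximality gives $\lambda x+c\in B$ for some $\lambda\ne0$ and $c\in\mathcal C$. As $B$ is invariant under scalars, $x\in\mathcal C+B$. Therefore $|\mathcal C|\,|B|\ge q^{mk\ell}$, and $|\mathcal C|\ge q^{\ell R_k(\rho)}$. ∎

### 4.3 The Range of Improvement

Let $f_j$ be the fraction of matrices with $\nu(a)=j$. Put $\varphi_r=\prod_{i=1}^r(1-q^{-i})$ and $\gamma_q=1/\varphi_\infty<3.5$. The number of matrices of rank $r$ is
$$\operatorname{NM}_q(m,\eta,r)=q^{r(m+\eta-r)}\cdot\frac{\varphi_m}{\varphi_r\varphi_{m-r}}\cdot\frac{\varphi_\eta}{\varphi_{\eta-r}}.\tag{8}$$
The two fractions lie in $[1,\gamma_q]$ and $[\gamma_q^{-1},1]$, respectively. Hence
$$\gamma_q^{-1}q^{-j(j+m-\eta)}\le f_j\le\gamma_q\,q^{-j(j+m-\eta)}.\tag{9}$$

At integer values of $\beta$ the full alphabet ties with an MRD code. The next lemma shows that the slopes differ there, which still gives a gain in rate.

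**Lemma 8.** *Let $1\le k<\eta$. Then $E_k(\beta)>E_\eta(\beta)$ for $k-1<\beta<k$. Moreover $E_k(k)=E_\eta(k)$ and $E_k'(k)\ne E_\eta'(k)$.*

*Proof.* By (7), for $\beta\in J_k$ the smooth function $\Delta(\beta)=q^{-E_\eta(\beta)}-q^{-E_k(\beta)}$ satisfies
$$\Delta(\beta)=q^{-\beta\eta}\sum_{j=k}^{\eta-1}f_j\big(q^{\beta j}-p(q^j)\big).$$
By (6), it is positive on $(k-1,k)$ and vanishes at $k$. On $[k-\frac12,k]$, all factors in (6) other than $k-\beta$ are bounded below by positive constants. So $\Delta(\beta)\ge\varepsilon(k-\beta)$ there for some $\varepsilon>0$, and $\Delta'(k)<0$. Since $E_k(k)=E_\eta(k)$, the two derivatives at $k$ must differ. ∎

We now set
$$\rho_1=\rho(\eta-1),\qquad\tau=\min\Big\{\frac{m+1}2,\ \eta\Big\},\qquad\rho_{\max}=\eta(1-q^{-m}).$$
Here $\rho_1$ is the mean rank under the Boltzmann distribution with $\beta=\eta-1$.

**Lemma 9.** *We have $\rho_1<\min\{\tau,\overline w\}$.*

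*Proof.* Since $\eta-1>0$, we have $\rho_1<\overline w<\eta$. It remains to show that $\rho_1<(m+1)/2$. By (8), the probability of rank $r$ under $P_{\eta-1}$ is proportional to
$$u_r=\frac{q^{r(m+1-r)}}{\varphi_r\varphi_{m-r}\varphi_{\eta-r}}.$$
Pair each $r'$ satisfying $(m+1)/2<r'\le\eta$ with $r=m+1-r'$. Then $1\le r<r'$ and
$$\frac{u_{r'}}{u_r}=\frac{1-q^{-r}}{1-q^{-r'}}\cdot\frac{\varphi_{\eta-r}}{\varphi_{\eta-r'}}<1.$$
In $\sum_ru_r\big(r-\frac{m+1}2\big)$, every positive term is thus outweighed by its partner, and the term $r=0$ is negative. So the sum is negative. ∎

Since $E=E_\eta$ on $J_\eta$, we can write
$$R_{\rm rc}=\max\{L,R_{\rm GV}\},\qquad L(\rho)=\max_{0\le\beta\le\eta-1}\big(E(\beta)-\beta\rho\big).\tag{10}$$

**Lemma 10.** *For $0<\rho\le\eta$ we have $L(\rho)-R_{\rm GV}(\rho)<6-\max\{0,\tau-\rho\}^2$.*

*Proof.* Put $c=\eta-\rho$ and $e=m-\eta$. Comparing a unimodal sum with an integral, as in [1], gives
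$$\sum_{j\in\mathbb Z}q^{-(j-c)^2}\le\vartheta:=1+\sqrt{\pi/\ln q}<3.2.$$
Taking $\beta=2c+e$ in (1) and using (9), we obtain
$$R_{\rm GV}(\rho)\ge\beta c-\log\sum_jf_jq^{\beta j}\ge c(c+e)-\log(\gamma_q\vartheta).\tag{11}$$

Now let $\beta\in J_k$ with $k<\eta$. Put $b=\frac12\max\{0,\beta-e\}$, and let $j$ be the integer nearest to $b$, with ties rounded down. Then $j<b+\frac12\le\frac{k+1}2\le k$, so $q^j$ is an interpolation node. In (7) we keep only the matrices with $\nu(a)=j$, which is allowed because $h\ge0$. With (9) this gives
$$q^{\beta\eta-E(\beta)}\ge f_jq^{\beta j}\ge\gamma_q^{-1}q^{j(\beta-e-j)}\ge\gamma_q^{-1}q^{b^2-1/4}.$$
Since $\beta\le e+2b$, it follows that
$$E(\beta)-\beta\rho\le c(c+e)-(c-b)^2+\tfrac14+\log\gamma_q.\tag{12}$$
From $\beta\le\eta-1$ we get $b\le\eta-\tau$, that is, $c-b\ge\tau-\rho$. The claim follows by subtracting (11) from (12), because $\frac14+\log(\gamma_q^2\vartheta)<\frac14+\log_240<6$. ∎

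**Theorem 11.** *Let $q$ be any prime power and $m\ge\eta\ge2$. There is a number $\rho_0>0$ such that*
$$R_{\rm rc}(\rho)>R_{\rm GV}(\rho)\iff\rho_0<\rho<\rho_{\max}.$$
*It satisfies*
$$\tau-\tfrac52\ \le\ \rho_0\ <\ \rho_1\ <\ \min\{\tau,\overline w\}\ \le\ \rho_{\max}.$$
*For each $\rho\in(\rho_0,\rho_{\max})$ there is an $\varepsilon>0$ such that, for all large $\ell$, some $\mathbb F_{q^m}$-linear code of minimum distance greater than $\rho\ell$ is larger than the GV bound by a factor of at least $q^{\varepsilon\ell}$.*

*Proof.* We distinguish three ranges.

*The range $\rho\ge\overline w$.* Each column of a uniform element of $\mathcal G_k$ is uniform, by the proof of Lemma 4. The rank is at most the number of nonzero columns. So every $\mathcal G_k$ has average weight at most $\rho_{\max}$, and in particular $\overline w\le\rho_{\max}$. The code $\mathcal G_1$ has average weight exactly $\rho_{\max}$. By Theorem 7, $R_{\rm rc}(\rho)>0$ if and only if $\rho<\rho_{\max}$. On the other hand, $R_{\rm GV}(\rho)=0$ in this range.

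*The range $\rho_1\le\rho<\overline w$.* Here $\rho=\rho(\beta)$ with $0<\beta\le\eta-1$, and $R_{\rm GV}(\rho)=E_\eta(\beta)-\beta\rho$. Put $k=\lceil\beta\rceil$. If $\beta<k$, Lemma 8 gives $R_k(\rho)>R_{\rm GV}(\rho)$ directly. If $\beta=k$, consider the function $\beta'\mapsto E_k(\beta')-\beta'\rho$. At the interior point $k$ it has the value $R_{\rm GV}(\rho)$ and the nonzero derivative $E_k'(k)-E_\eta'(k)$. Again $R_k(\rho)>R_{\rm GV}(\rho)$.

*The range $0<\rho\le\rho_1$.* By (10), $L(\rho)+(\eta-1)\rho$ is nondecreasing. In this range the supremum (1) may be restricted to $\beta\ge\eta-1$, so $R_{\rm GV}(\rho)+(\eta-1)\rho$ is nonincreasing. Thus the continuous function $L-R_{\rm GV}$ is nondecreasing. It is positive at $\rho_1$ by the previous case. It is negative near $0$, because $L\le E(\eta-1)=E_\eta(\eta-1)<m\eta$ while $R_{\rm GV}(\rho)\to m\eta$ as $\rho\to0$. So it is positive exactly on an interval $(\rho_0,\rho_1]$ with $0<\rho_0<\rho_1$.

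The remaining bounds follow from Lemmas 9 and 10. The last statement follows from Theorem 7, since the GV bound equals $q^{\ell R_{\rm GV}(\rho)+o(\ell)}$. ∎

### 4.4 Error Detection

Theorem 6 also solves an optimization problem over all codes. Suppose that a uniformly chosen word of $\mathcal C\subseteq\mathcal A^\ell$ is sent, and that independent noise with distribution $P_\beta$ is added to each block. An error is **undetected** if the result is a different codeword.

**Corollary 12.** *Let $\beta\in J_k$ and $2\le S\le q^{mk\ell}$. The least probability $P^*$ of undetected error among all codes of size $S$ satisfies*
$$\frac{Sq^{-\ell E_k(\beta)}-1}{\mathcal Z(\beta)^\ell}\le P^*\le\frac{Sq^{-\ell E_k(\beta)}}{\mathcal Z(\beta)^\ell}.$$
*At every fixed rate $R$ with $E_k(\beta)<R\le mk$, the ratio of the two bounds tends to $1$ as $\ell\to\infty$.*

*Proof.* If $Q$ is uniform on $\mathcal C$, the probability of undetected error is $(S\,\mathcal E_\beta(Q)-1)/\mathcal Z(\beta)^\ell$. Theorem 6 gives the lower bound. For the upper bound, average over all subsets of $\mathcal G_k^\ell$ of size $S$. The mean of $q^{-\beta d(x,y)}$ over distinct pairs in $\mathcal G_k^\ell$ is at most its mean over all pairs, which is $q^{-\ell E_k(\beta)}$. ∎

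For non-integer $\beta<\eta-1$, Lemma 8 shows that $P^*$ is exponentially smaller than the usual random coding value $S/|\mathcal A|^\ell$.

## 5 Comparison of Bounds

The smallest case is $q=m=\eta=2$. Here $W_2(z)=1+9z+6z^2$ and $W_1(z)=1+3z^2$, so $\rho_1=15/14$, $\overline w=21/16$ and $\rho_{\max}=3/2$. At $\rho=\rho_1$ the rate rises from about $0.121$ to about $0.155$ bits per block.

Table 1 uses $q=2$ and $m=\eta=5$, the block parameters of Figure 1 in [1]. Here $\overline w\approx4.169$ and $\rho_{\max}\approx4.844$. The entries are rounded values obtained from (5) and are not used in any proof.

| $\rho$ | $R_{\rm GV}(\rho)$ | $R_{\rm rc}(\rho)$ | optimal $k$ |
|---|---|---|---|
| 3 | 2.1458 | 2.1463 | 4 |
| 3.5 | 0.7354 | 0.7632 | 2 |
| 3.75 | 0.2960 | 0.4731 | 1 |
| 4 | 0.0495 | 0.3147 | 1 |
| 4.5 | 0 | 0.0722 | 1 |

*Table 1. Rates in bits per block for binary $5\times5$ blocks.*

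The gain is very small near $\rho_0$ and becomes a large factor in the rate near $\overline w$. By Lemma 10 it is always below six $q$-ary symbols per block, so it does not change the leading term of the rate for large blocks.

For large square $q$, the codes of [5, 6] gain an amount of order $m^2$ per block on a range of distances. In particular, $R_{\rm rc}$ is not an upper bound for arbitrary codes. Theorem 11 instead covers every field, every block shape with $\eta\ge2$ and the whole interval $(\rho_0,\rho_{\max})$. It also compares with the exact GV exponent, which is larger than the closed-form estimate used in [7].

## 6 Conclusions

We determined the optimal random coding rate in the sum-rank metric for every fixed block shape with $m\ge\eta\ge2$. The uniform distribution minimizes the Boltzmann energy only when $\beta$ is an integer or at least $\eta-1$. For all other $\beta$, the minimizers are exactly the uniform distributions on products of $\lceil\beta\rceil$-MRD codes. For square blocks over every finite field, linear codes consequently exceed the GV bound exponentially at all relative distances from $\frac12+\frac1{2m}$ up to, but excluding, $1-q^{-m}$.

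Below $\rho_0$, no ensemble of the kind in Section 3 improves the GV rate. Our results do not decide whether structured codes with square blocks over $\mathbb F_2$ can do so.
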